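\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}_\Lambda}
\newcommand{\ns}{\bar n^{\star}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\alt}{alt}

\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\title{Sharp Truncation Levels for the Identification of Nonsymmetric
Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process with a diagonal-plus-skew-symmetric kernel is
known to be identified by its configurations of at most four items when the
kernel has no off-diagonal zero and satisfies a rank condition. We treat
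arbitrary kernels of this class, with no genericity assumption. First, we
classify the skew-symmetric matrices whose determinant is not determined by
their proper principal minors. Second, we show that four items identify the
distribution whenever each row has fewer than $n/4$ off-diagonal zeros, where
$n$ is the number of items. The fraction $1/4$ is optimal, and $1/2$ is the
exact threshold for identification from configurations of bounded size. We
also give two sharp bounds that hold for every kernel. Third, under the rank
condition and below the threshold $1/4$, the Fisher information is nonsingular
and truncated maximum likelihood is asymptotically normal, including for the
entries equal to zero.
\end{abstract}

\section{Introduction}

A determinantal point process (DPP) on $n$ items gives each subset a
probability proportional to the corresponding principal minor of a kernel $L$.
Symmetric kernels can only produce repulsion, which has motivated nonsymmetric
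specifications \citep{brunel,gartrell}. \citet{GL} study the diagonal-skew
model $L=\Lambda+A$ and estimate it from the observed sets with at most
$\bar n$ elements. Their identification theorem, Proposition~3, states that
$\bar n=4$ reduces the identified set to $2^n$ kernels, related by sign changes
and transposition. It requires a rank condition, and it requires every
off-diagonal entry to be nonzero. A zero entry means that two items are
independent when all the others are absent, so it is natural to allow for it.
We ask how many zeros are compatible with $\bar n=4$, how $\bar n$ must grow
beyond that point, and which kernels are the obstacles.

Our main result, Proposition~\ref{prop:main}, shows that the conclusion of
\citet{GL} holds as soon as each row has fewer than $n/4$ off-diagonal zeros.
If only the distribution is to be identified, the rank condition can be dropped
as well. For every $n\geq6$, both statements fail with $\lceil n/4\rceil$ zeros
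per row. If the fraction of zeros in each row is at most $\zeta<1/2$, then
$4/(1-2\zeta)$ items suffice, whereas no bound independent of $n$ exists above
one half.

These results come from a classification of the minimal obstacles. Suppose that
two skew-symmetric matrices of order at least six share all their principal
minors except the determinant. We show that one of them is the inverse of a
rank-two matrix whose entries have been reweighted with two constants, and that
all such inverses occur. The classification also shows that $z+4$ items suffice
when no row has more than $z$ off-diagonal zeros, and that $2\alpha+2$ items
suffice when no diagonal principal submatrix has order larger than $\alpha$.
Both bounds are attained.

Section~\ref{sec:model} defines the model. Section~\ref{sec:id} reviews earlier
work and states the identification results, Section~\ref{sec:inference} applies
them to truncated maximum likelihood, and Section~\ref{sec:conclusion}
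concludes. The appendix contains the proofs.

\section{The diagonal-skew model}
\label{sec:model}

\subsection{Definitions}

Let $V=\{1,\ldots,n\}$ with $n\geq4$. All matrices are real. We write $L_{X,Y}$
for the submatrix with rows in $X$ and columns in $Y$, $L_X=L_{X,X}$, and $L'$
for the transpose. The class $\cL$ consists of the kernels $L=\Lambda+A$, where
$\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, $\lambda_i\geq0$,
and $A'=-A$. The distribution of the random set $S$, and its distribution given
$|S|\leq\bar n$, are:
\[
p(s)=\frac{\det L_s}{\det(I_n+L)},
\qquad
q(s)=\frac{\det L_s}{\sum_{|u|\leq\bar n}\det L_u}.
\]
We say that two matrices \emph{agree up to order $k$} if their corresponding
principal minors of order at most $k$ are equal. Since
$\det L_s=q(s)/q(\varnothing)$, two kernels give the same $q$ exactly when they
agree up to order $\bar n$.

The \emph{identification order} $\ns(L_0)$ is the least $k$ such that every
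$L\in\cL$ that agrees with $L_0$ up to order $k$ agrees with it up to order
$n$. Truncation leaves the identified set unchanged if and only if
$\bar n\geq\ns(L_0)$.

\subsection{Measures of sparsity}

The graph of $A$ joins $i$ and $j$, written $i\sim j$, when $a_{ij}\neq0$. Let
$Z_i=\{j\neq i:a_{ij}=0\}$. We use the largest number of zeros in a row,
$z=\max_i|Z_i|$, the largest size $\alpha$ of a set of pairwise nonadjacent
items, and the weighted fraction of zeros:
\begin{equation}
\label{eq:zeta}
\zeta=\min_{\omega}\ \max_{i\in V}\ \omega(Z_i),
\end{equation}
where $\omega$ ranges over the probability distributions on $V$. Uniform
weights give $\zeta\leq z/n$. Other weights can do much better: $\zeta=0$ as
soon as one row has no off-diagonal zero.

\section{Identification}
\label{sec:id}

\subsection{Reduction to the skew part}

As in \citet{GL}, we start from the expansion:
\begin{equation}
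\label{eq:expansion}
\det(\Lambda+A)_s=\sum_{u\subseteq s}\det A_u\prod_{i\in s\setminus u}\lambda_i.
\end{equation}
By induction on $|s|$, two kernels in $\cL$ agree up to order $k\geq1$ if and
only if their diagonals are equal and their skew parts agree up to order $k$.
It is therefore enough to study skew-symmetric matrices. For these matrices,
the question of what agreement up to a given order implies is Problem~6 of
\citet{BC}.

\subsection{Earlier results on principal minors}

The rank condition used by \citet{GL} is:
\begin{equation}
\label{eq:rank}
\rank A_{X,V\setminus X}\geq2
\qquad\text{whenever } 2\leq|X|\leq n-2.
\end{equation}
It comes from the following theorem, which we state for kernels in $\cL$.

\begin{prop}[\citealp{loewy}, Theorem~1]
\label{prop:loewy}
Let $L_0\in\cL$ have a connected graph and satisfy \eqref{eq:rank}. A matrix
that agrees with $L_0$ up to order $n$ equals $DL_0D^{-1}$ or $DL_0'D^{-1}$ for
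an invertible diagonal matrix $D$.
\end{prop}

\citet{CGGR} describe the equivalence class when the rank condition fails. Both
results use the minors of all orders.

Less is known about minors of small order. \citet[Theorem~7]{BC} show that
order four suffices for skew-symmetric matrices that satisfy \eqref{eq:rank}
and have no off-diagonal zero; this is the result applied by \citet{GL}.
\citet{BCCL} prove that order four suffices for generalized tournament
matrices. After bordering and rescaling, this amounts to the case of one row
without off-diagonal zeros, that is, $\zeta=0$. \citet[Theorem~1.3]{aravind}
obtain order four for general matrices with no off-diagonal zero, provided that
every singular off-diagonal $2\times2$ block extends to a rank-one block across
a bipartition of $V$.

\citet{BU} allow any pattern of zeros and express the exact order as an
invariant of the graph, under a genericity condition. That condition excludes,
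in particular, every singular off-diagonal $2\times2$ block with nonzero
entries. Such blocks arise in structured models, for instance in the Kronecker
specification retained by \citet[Section~6.1]{GL}. The results below hold for
all values of the nonzero entries.

\subsection{Determinants that are not determined by smaller minors}

Two skew-symmetric matrices of order $m$ form a \emph{critical pair} if they
agree up to order $m-1$ and have different determinants. Then $m$ is even and
at least one of the two matrices is invertible. Any failure of identification
produces a critical pair of principal submatrices. The even cycles of
\citet[Example~8]{BC} are the simplest instance.

We call a skew-symmetric matrix $C$ a \emph{two-level matrix} if there are an
ordering of its indices, vectors $w_i\in\R^2$, labels $r_i\in\{0,1\}$, and a
real number $\mu\notin\{0,1\}$ such that:
\begin{equation}
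\label{eq:twolevel}
c_{ij}=\mu^{r_j}\det(w_i,w_j),\qquad i<j.
\end{equation}

\begin{prop}[Classification of critical matrices]
\label{prop:critical}
An invertible skew-symmetric matrix of order $m\geq6$ belongs to a critical
pair if and only if its inverse is a two-level matrix.
\end{prop}
\begin{proof}
See Appendix~\ref{app:critical}.
\end{proof}

The proof works on the inverse, a device used for related problems by
\citet{HL}. There, the single discrepancy between the two determinants imposes
an equation on every set of four indices. We show that these equations say that
a reweighted matrix has rank two, and that the weights can be put in the form
\eqref{eq:twolevel}.

\subsection{Identification from small configurations}

\begin{prop}[Identification]
\label{prop:main}
Let $L_0\in\cL$, and let $z$, $\alpha$ and $\zeta$ refer to its skew part.
\begin{enumerate}[label=(\roman*)]
\item If $\zeta<1/4$, and in particular if $z<n/4$, then $\ns(L_0)\leq4$. If
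\eqref{eq:rank} also holds, exactly $2^n$ kernels in $\cL$ agree with $L_0$ up
to order four. They are $DL_0D$ and $DL_0'D$, where
$D=\operatorname{diag}(1,\pm1,\ldots,\pm1)$.
\item If $\zeta<1/2$, then $\ns(L_0)\leq4/(1-2\zeta)$.
\item In all cases, $\ns(L_0)\leq\min\{z+4,\,2\alpha+2\}$.
\end{enumerate}
\end{prop}
\begin{proof}
Consider a smallest set on which two kernels disagree, of size $m\geq6$. The
classification shows that every item, inside or outside this set, has at least
$m/2-2$ nonneighbors in it. Averaging gives (ii), and leaves only $m=6$ to be
excluded in (i). The full argument, with the count and part (iii), is in
Appendix~\ref{app:main}.
\end{proof}

Proposition~3 of \citet{GL} is the case $z=0$ of the second statement in (i).
The next result shows that the thresholds $1/4$ and $1/2$, and both bounds in
(iii), are best possible.

\begin{prop}[Sharpness]
\label{prop:sharp}
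\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $n\geq6$, some kernel satisfying \eqref{eq:rank} has
$z=\lceil n/4\rceil$, $\zeta=1/4$ and $\ns\geq6$.
\item For all even $n\geq m\geq6$, some kernel has $\zeta\leq1/2$,
$z\leq(n+m)/2-2$ and $\ns\geq m$.
\item For every even $n\geq6$, some kernel has $\ns=z+4=2\alpha+2=n$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

By part (ii), once a fraction $1/2+\varepsilon$ of each row is allowed to
vanish, the required truncation level can grow linearly with $n$.

\section{Statistical inference}
\label{sec:inference}

Let $\theta=(\lambda_i,a_{ij}:i<j)$, with all $\lambda_i>0$, so that all
retained probabilities are positive. We observe $T$ independent sets drawn
under $\theta_0$, of which $N_T$ have at most $\bar n$ elements. The truncated
maximum-likelihood estimator maximizes the sum of $\log q(S_t;\theta)$ over
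these $N_T$ sets. The conditional information is:
\[
\mathcal I_{\bar n}(\theta)
=\sum_{|s|\leq\bar n}\frac{\nabla_\theta q(s;\theta)\,\nabla_\theta q(s;\theta)'}{q(s;\theta)}.
\]
\citet{GL} verify that it is nonsingular when every $a_{ij}$ is nonzero. At a
zero entry, the pair minor $\lambda_i\lambda_j+a_{ij}^2$ carries no first-order
information on $a_{ij}$. Under our conditions, the configurations of four items
supply it.

Take a compact parameter set $\Theta$ on which all $\lambda_i>0$. Assume that
it contains $\theta_0$ in its interior and is invariant under $L\mapsto DLD$,
for sign matrices $D$, and under $L\mapsto L'$. Let $\tilde\theta_T$ be a
measurable choice of a maximizer closest to $\theta_0$.

\begin{prop}[Asymptotic normality with zero entries]
\label{prop:normal}
Suppose that $L(\theta_0)$ satisfies \eqref{eq:rank} and $\zeta<1/4$, and let
$\bar n\geq4$. Then $\mathcal I_{\bar n}(\theta_0)$ is nonsingular,
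$\tilde\theta_T\to\theta_0$ almost surely, and:
\[
\sqrt{N_T}\,(\tilde\theta_T-\theta_0)\xrightarrow{d}
N\bigl(0,\mathcal I_{\bar n}(\theta_0)^{-1}\bigr).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

At such kernels, the hypothesis $a_{ij}=0$ can therefore be tested with the
usual Wald statistic, which does not depend on the choice among the sign and
transposition representatives.

\section{Conclusion}
\label{sec:conclusion}

In the diagonal-skew model, truncation at four items loses no identifying
information as long as less than one quarter of each row vanishes. A bounded
truncation level suffices when the fraction of zeros stays away from, and
below, one half. Neither threshold can be raised, and the minimal obstacles
have an explicit form. We do not know whether the bound $4/(1-2\zeta)$ is
optimal for $1/4\leq\zeta<1/2$; in that range our examples only show that order
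six can be needed.

\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem[Aravind et~al.(2026)]{aravind}
Aravind, A., Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R., and Saha, C.
(2026). Learning read-once determinants and the principal minor assignment
problem. arXiv:2603.04255.

\bibitem[Boussa\"iri et~al.(2021)]{BCCL}
Boussa\"iri, A., Cha\"icha\^a, A., Chergui, B., and Lakhlifi, S. (2021).
Generalized tournament matrices with the same principal minors.
\emph{Linear and Multilinear Algebra}.

\bibitem[Boussa\"iri and Chergui(2015)]{BC}
Boussa\"iri, A. and Chergui, B. (2015). Skew-symmetric matrices and their
principal minors. \emph{Linear Algebra and its Applications}, 485:47--57.
Numbering as in arXiv:1403.0095.

\bibitem[Brunel(2018)]{brunel}
Brunel, V.-E. (2018). Learning signed determinantal point processes through the
principal minor assignment problem. \emph{Advances in Neural Information
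Processing Systems}, 31.

\bibitem[Brunel and Urschel(2024)]{BU}
Brunel, V.-E. and Urschel, J. (2024). Recovering a magnitude-symmetric matrix
from its principal minors. arXiv:2404.06302.

\bibitem[Chatterjee et~al.(2024)]{CGGR}
Chatterjee, A., Ghosh, S., Gurjar, R., and Raj, R. (2024). Characterizing and
testing principal minor equivalence of matrices. arXiv:2410.01961.

\bibitem[Chv\'atal and Hammer(1977)]{CH}
Chv\'atal, V. and Hammer, P.~L. (1977). Aggregation of inequalities in integer
programming. \emph{Annals of Discrete Mathematics}, 1:145--162.

\bibitem[Gartrell et~al.(2019)]{gartrell}
Gartrell, M., Brunel, V.-E., Dohmatob, E., and Krichene, S. (2019). Learning
nonsymmetric determinantal point processes. \emph{Advances in Neural
Information Processing Systems}, 32.

\bibitem[Gouri\'eroux and Lu(2026)]{GL}
Gouri\'eroux, C. and Lu, Y. (2026). Identification and estimation of
nonsymmetric determinantal point processes. arXiv:2610.14520.

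\bibitem[Hartfiel and Loewy(1984)]{HL}
Hartfiel, D.~J. and Loewy, R. (1984). On matrices having equal corresponding
principal minors. \emph{Linear Algebra and its Applications}, 58:147--167.

\bibitem[Loewy(1986)]{loewy}
Loewy, R. (1986). Principal minors and diagonal similarity of matrices.
\emph{Linear Algebra and its Applications}, 78:23--64.

\bibitem[Seinsche(1974)]{seinsche}
Seinsche, D. (1974). On a property of the class of $n$-colorable graphs.
\emph{Journal of Combinatorial Theory, Series B}, 16:191--193.

\bibitem[Tsatsomeros(2000)]{tsat}
Tsatsomeros, M.~J. (2000). Principal pivot transforms: properties and
applications. \emph{Linear Algebra and its Applications}, 307:151--165.

\end{thebibliography}

\appendix
\section{Proofs}

We write $X+i$ and $X-i$ for the addition and removal of an item. For a
skew-symmetric matrix $A$, the principal minors of odd order vanish. For $|X|$
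even, $\det A_X=(\Pf A_X)^2$, and the Pfaffian has one nonzero term for each
perfect matching of the graph induced on $X$. If $X=\{j_1<\cdots<j_{2k+1}\}$,
the vector with entries $(-1)^a\Pf A_{X-j_a}$ lies in the null space of $A_X$.

\subsection{Critical pairs of order six}

In this subsection, $A$ and $B$ are skew-symmetric and agree up to order four.
They have the same graph, and $b_{ij}=\sigma_{ij}a_{ij}$ with $\sigma_{ij}=\pm1$
on its edges. The \emph{sign} of a cycle or a matching is the product of the
$\sigma_{ij}$ over its edges; signs of cycles are also the main tool of
\citet{BU}. Let $\tau(ijk)$ be the sign of a triangle. In a clique of four
items, the four triangle signs have product one. We write $xy|uv$, and call the
clique \emph{split}, if:
\[
\tau(xuv)=\tau(yuv)\neq\tau(xyu)=\tau(xyv).
\]
The last equality follows from the other two relations. We use three facts.

\begin{enumerate}
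\item[(F1)] A negative $4$-cycle spans a split clique. If $xy|uv$, then
$A_{\{x,y\},\{u,v\}}$ and $B_{\{x,y\},\{u,v\}}$ are singular.
\item[(F2)] If $ijk$ and $ijl$ are triangles and $k\not\sim l$, then
$\tau(ijk)=\tau(ijl)$.
\item[(F3)] A critical pair of order six has no \emph{common cut}, that is, no
bipartition $\{X,Y\}$ with $|X|,|Y|\geq2$ such that $A_{X,Y}$ and $B_{X,Y}$
both have rank at most one.
\end{enumerate}

For (F1), write the two Pfaffians on the four items as $P+N$ and $P-N$, by
grouping the positive and the negative matchings. Both groups are nonempty, and
$PN=0$. Hence there are three matchings, and the two with the same sign cancel.
If the remaining one is $\{xy,uv\}$, this is the assertion. Fact (F2) follows
by applying (F1) to the cycle $i,k,j,l$. For (F3), suppose that
$\rank A_{X,Y}\leq1$. Expanding the Pfaffian gives $\det A=\det A_X\det A_Y$ if
$|X|$ is even. If $|X|=3$, it gives $a_{xy}^2\det A=\det A_{X+y}\det A_{Y+x}$
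for $x\in X$ and $y\in Y$, and $\det A=0$ when $A_{X,Y}=0$. The same formulas
for $B$ would yield $\det A=\det B$.

\begin{lm}
\label{lem:six}
The graph of a critical pair of order six has no item of degree five, and it is
not the complete tripartite graph $K_{2,2,2}$.
\end{lm}

The first assertion also follows from \citet{BCCL}. We give a direct proof,
which begins as Lemmas~15 and~16 of \citet{BC} do.

\begin{proof}
The graph $K_{2,2,2}$ has no clique of four items, so its $4$-cycles are
positive. Its eight perfect matchings are linked by exchanges along $4$-cycles.
They therefore have the same sign, and $\det A=\det B$.

Now let item $0$ be adjacent to all of $W=\{1,\ldots,5\}$. Replacing $A$ and
$B$ by $DAD$ and $\tilde DB\tilde D$, for invertible diagonal matrices with
$D^2=\tilde D^2$, we may assume that $a_{0i}=b_{0i}=1$. Then
$\tau(0ij)=\sigma_{ij}$. Suppose that $ij$ is an edge of sign $s$ in $W$, and
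that a third item $k\in W$ is joined to neither $i$ nor $j$ by an edge of sign
$s$. By (F2), $k$ is adjacent to both or to neither, and in the first case
$ij|0k$. In either case:
\begin{equation}
\label{eq:rule}
a_{ki}=a_{kj},\qquad b_{ki}=b_{kj}.
\end{equation}
Both signs occur in $W$, since otherwise all perfect matchings have the same
sign. The edges of each sign form a connected graph on $W$, since otherwise a
nontrivial component gives a common cut by \eqref{eq:rule}.

Call $i,i'\in W$ \emph{similar} if each of the other three items of $W$ is
joined to them by two edges of equal sign. In that case the two sign graphs are
connected on $W-i'$, so they are complementary paths with three edges. Each
path has an edge avoiding $i$. Applying \eqref{eq:rule} along the paths
expresses the entries between $i$ and the other three items through the entries
among those three. The same expressions hold for $i'$, so $\{i,i'\}$ gives a
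common cut. Hence there are no similar items.

Suppose that the nonedges of $W$ have a component $Z$ with $|Z|\geq2$. The two
sign graphs use at least eight of the ten pairs, so $Z\neq W$. By (F2), each
item of $W\setminus Z$ is joined to all of $Z$ with a single sign. Contracting
$Z$ leaves two edge-disjoint connected graphs on $6-|Z|\geq2$ points, which
requires at least four points. Then $Z$ consists of two similar items. Hence
$W$ is a clique.

A graph on at least two vertices that is connected and has a connected
complement contains an induced path on four vertices \citep{seinsche}. Let
$1,2,3,4$ be such a path in the positive graph. Of the sixteen possible sets of
positive neighbors of item $5$, two contradict connectedness and eight create
similar items. The six others are as follows.
\begin{itemize}
\item For $\{1,4\}$, the positive graph is a $5$-cycle. By \eqref{eq:rule},
the entries alternate in sign around it, which is impossible.
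\item For $\{1\}$, $\{4\}$, $\{1,2,4\}$ and $\{1,3,4\}$, one of the sign graphs
is a path, which we relabel $1,\ldots,5$. By \eqref{eq:rule},
$a_{12}=-a_{23}=a_{34}=-a_{45}=x$, and the other $a_{ij}$ with $1\leq i<j$
share a value $y$. Expansion along row $0$ gives $\Pf A=x^2$. The matrix $B$
has the same form with $\pm x$, so $\Pf B=x^2$.
\item For $\{2,3\}$, we get $a_{12}=a_{34}=a_{35}=-a_{23}=-a_{25}=x$ and
$a_{13}=a_{14}=a_{15}=a_{24}=-a_{45}=y$, and $B$ is obtained by negating $y$.
Then $\Pf A=y^2-x^2-xy=-\Pf B_{\{1,2,3,4\}}$, and likewise
$\Pf B=-\Pf A_{\{1,2,3,4\}}$.
\end{itemize}
The last two cases give $\det A=\det B$, a contradiction.
\end{proof}

The \emph{closed neighborhood} of an item consists of that item and its
neighbors.

\begin{lm}
\label{lem:four}
Let $A$ and $B$ be indexed by $V$, and suppose that $\det A_U\neq\det B_U$ for
a set $U$ of six items. Then some four items of $U$ are not contained in the
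closed neighborhood of any item of $V$.
\end{lm}

\begin{proof}
Suppose the contrary. Let $u,x,s,t$ be a path in $U$ with $u\not\sim s$ and
$x\not\sim t$, and let the closed neighborhood of $o$ contain it. Then $o$ is
not on the path, and by (F2) the triangles $oux$, $oxs$ and $ost$ have a common
sign $\tau_0$.

\emph{Claim. Let $y$ be a further item with $y\sim x$, $y\sim u$,
$y\not\sim t$ and $\tau(xyu)\neq\tau_0$. If $u\sim t$ or $y\sim s$, then
$y\sim s$, and $A_{\{x,y\},\{u,s\}}$ and $B_{\{x,y\},\{u,s\}}$ are singular.}

Indeed, $y\neq o$, and $y\sim o$ by (F2). If $y\not\sim s$, then $u\sim t$, and
(F2) gives $\tau(oxy)=\tau(oxs)=\tau_0$ and
$\tau(ouy)=\tau(out)=\tau(oux)=\tau_0$. The product rule in the clique
$\{o,x,y,u\}$ would give $\tau(xyu)=\tau_0$. Hence $y\sim s$. Now (F2) gives
$\tau(oyu)=\tau(oys)=\tau(ost)=\tau_0$ and $\tau(xys)=\tau(xyu)\neq\tau_0$.
Thus $xy|ou$ and $xy|os$. In rows $x$ and $y$, columns $u$ and $s$ are both
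proportional to column $o$, which proves the claim.

\paragraph{Case 1: $U$ contains a split clique $xy|uv$.}
Let $s$ and $t$ be the other two items. By Lemma~\ref{lem:six}, no item of the
clique is adjacent to both. By (F3), all degrees within $U$ are at least two.

If $s\not\sim t$, the neighborhoods of $s$ and $t$ partition the clique into
two pairs. The four perfect matchings of $U$ are then linked by $4$-cycles that
do not span cliques. They have the same sign, a contradiction.

Hence $s\sim t$, and each has a neighbor in the clique. By (F1) and (F3), each
of the pairs $\{x,y\}$ and $\{u,v\}$ contains a neighbor of $s$ or $t$. We can
therefore relabel so that $s\sim x$ and $t\sim u$.

Suppose that $y\sim t$. Since $t\not\sim x$, we have
$\tau(tyu)=\tau(xyu)\neq\tau(yuv)$, so $t\sim v$. Then
$\tau(tuv)=\tau(xuv)=\tau(yuv)$, so $ty|uv$. Neither $u$ nor $v$ is adjacent to
$s$, and $\{u,v\}$ gives a common cut. Thus $y\not\sim t$, and symmetrically
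$v\not\sim s$.

Choose $o$ for the path $u,x,s,t$. One of $\tau(xyu)$ and $\tau(xuv)$ differs
from $\tau(oux)$, and by symmetry we may take the first. By the claim and (F1),
rows $x$ and $y$ of each matrix are proportional on $\{u,v,s\}$. They vanish at
$t$, which contradicts (F3).

\paragraph{Case 2: all $4$-cycles in $U$ are positive.}
Two perfect matchings of $U$ have opposite signs. Their union is a negative
hexagon, which we label $1,\ldots,6$. Opposite items of a negative hexagon in
$U$ are nonadjacent, since such a chord would divide it into two positive
$4$-cycles.

If the chords $13$ and $26$ are both present, the hexagon $6,2,1,3,4,5$ is also
negative, so $2\not\sim4$ and $1\not\sim5$. By (F3):
\begin{equation}
\label{eq:cross}
1\sim3\text{ and }2\sim6
\quad\Longrightarrow\quad
A_{\{1,2\},\{3,6\}}\text{ or }B_{\{1,2\},\{3,6\}}\text{ is nonsingular}.
\end{equation}

There is a chord within $\{1,3,5\}$. Otherwise an item $o$ whose closed
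neighborhood contains this set lies outside $U$. The cycles $(o,1,2,3)$,
$(o,3,4,5)$ and $(o,5,6,1)$ are then positive by (F1), although the product of
their signs is the sign of the hexagon. Likewise, there is a chord within
$\{2,4,6\}$. Up to a symmetry of the hexagon, either $13$ and $46$ are present,
or $13$ and $26$ are present while $46$ and $35$ are absent.

In the first situation, choose $o$ for the induced cycle $1,3,4,6$. Its four
triangles with $o$ have a common sign $\tau_0$. Since
$\tau(123)\tau(456)=-1$, we may assume that $\tau(123)\neq\tau_0$. We saw that
$2$ is not adjacent to both $4$ and $6$, so by reflection we may assume that
$2\not\sim4$. The claim with $(u,x,s,t,y)=(3,1,6,4,2)$ contradicts
\eqref{eq:cross}.

In the second situation, choose $o$ for the path $3,1,6,5$. It lies outside
$U$, since $2\not\sim5$ and $4\not\sim1$. The cycles $(o,3,4,5)$ and
$(o,5,6,1)$ are positive by (F1). Hence $(o,1,2,3)$ is negative, that is,
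$\tau(123)\neq\tau(o13)$. The claim with $(u,x,s,t,y)=(3,1,6,5,2)$ again
contradicts \eqref{eq:cross}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:critical}}
\label{app:critical}

We first compute the Pfaffians of a two-level matrix.

\begin{lm}
\label{lem:product}
Let $C$ be skew-symmetric, with $c_{ij}=\rho_j\det(w_i,w_j)$ for $i<j$ and
arbitrary real $\rho_j$. For $X=\{i_1<\cdots<i_{2k}\}$ with $k\geq1$:
\begin{equation}
\label{eq:product}
\Pf C_X=\rho_{i_{2k}}\prod_{a=1}^{k}\det(w_{i_{2a-1}},w_{i_{2a}})
\prod_{a=1}^{k-1}(\rho_{i_{2a}}-\rho_{i_{2a+1}}).
\end{equation}
\end{lm}

\begin{proof}
Take $X=\{1,\ldots,2k\}$ with $k\geq2$. Both sides are polynomials proportional
to $\rho_{2k}$, so we may assume that $\rho_{2k}=\rho_{2k-1}=\rho\neq0$ and
$\det(w_{2k-1},w_{2k})\neq0$. Then $C_X$ is the sum of the rank-two matrix
$(\rho\det(w_i,w_j))$ and a matrix $\tilde C$ of the same form as $C$,
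supported on the first $2k-2$ indices, with weights $\rho_j-\rho$. The Schur
complement of the last $2\times2$ block is $\tilde C$. Hence
$\Pf C_X=\rho\det(w_{2k-1},w_{2k})\Pf\tilde C$, and induction concludes.
\end{proof}

The \emph{interior} of an ordered set is obtained by removing its first and
last elements. For a two-level matrix, \eqref{eq:product} has two consequences.
\begin{enumerate}
\item[(P1)] If $\Pf C_X\neq0$, the labels $0$ and $1$ are equally frequent in
the interior of $X$.
\item[(P2)] If $|X|=2k+1$, then $\Pf C_{X-j}\neq0$ for at most $k+2$ items
$j\in X$. Indeed, by (P1), such an item in the interior must carry a label that
occurs there exactly $k$ times out of $2k-1$.
\end{enumerate}

We prove the classification in a form that allows additional items. If $A_U$ is
invertible, define the skew-symmetric pivot transform by:
\[
A=\begin{pmatrix}A_U&Q\\-Q'&K\end{pmatrix},
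\qquad
A*U=\begin{pmatrix}A_U^{-1}&A_U^{-1}Q\\Q'A_U^{-1}&K+Q'A_U^{-1}Q\end{pmatrix}.
\]
Tucker's formula \citep[see][]{tsat} states that, for every subset $X$:
\begin{equation}
\label{eq:tucker}
\det(A*U)_X=\det A_{U\sd X}/\det A_U,
\end{equation}
where $\sd$ is the symmetric difference.

\begin{lm}
\label{lem:structure}
Let $A$ and $B$ be skew-symmetric matrices indexed by a set $R$ with
$|R|\geq6$. Suppose that $U$ is the only subset on which their principal minors
differ, that $\det A_U\neq0$, and that any five rows of $C=A*U$ are linearly
independent. Then $C$ is a two-level matrix.
\end{lm}

\begin{proof}
We repeatedly use the following observation. If at most three nonzero numbers
sum to zero, and still do so after being multiplied by signs, then these signs
are equal. Indeed, each sign class sums to zero, so it is empty or has at least
two elements.

\paragraph{Step 1: equations on four items.}
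Since $B_U$ may be singular, take skew-symmetric matrices $B^{(k)}\to B$ with
$B^{(k)}_U$ invertible. For $|X|$ even, the numbers
$\Pf B^{(k)}_U\,\Pf(B^{(k)}*U)_X/\Pf A_U$ are bounded by \eqref{eq:tucker}. Let
$\psi_X$ be their limits along a common subsequence. Then
$\psi_X^2=\det B_{U\sd X}/\det A_U$. Hence $\beta=\psi_\varnothing$ satisfies
$\beta^2\neq1$, and $\psi_X=\eta_X\Pf C_X$ with $\eta_X=\pm1$ for
$X\neq\varnothing$.

Let $E$ be skew-symmetric with $e_{ij}=\psi_{\{i,j\}}$ for $i<j$. In this
proof, $H$ is the graph of $C$, and the signs of its edges are defined by
$e_{ij}=\sigma_{ij}c_{ij}$. For $F=\{j_1<\cdots<j_5\}$, put
$p_{j_a}=(-1)^a\Pf C_{F-j_a}$ and $\tilde p_{j_a}=(-1)^a\psi_{F-j_a}$. The
following identities hold before the limit is taken, and hence after:
\begin{equation}
\label{eq:wick}
\Pf E_X=\beta\psi_X\quad(|X|=4),
\qquad C_Fp=0,\qquad E_F\tilde p=0.
\end{equation}
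For a perfect matching $M$ of $H[X]$ with $|X|=4$, let $t_M$ be its term in
$\Pf C_X$, let $\sigma_M$ be its sign, and put $\epsilon_M=\eta_X\sigma_M$. The
first identity reads:
\begin{equation}
\label{eq:twisted}
\sum_M(\epsilon_M-\beta)\,t_M=0.
\end{equation}
The coefficients are nonzero, so no set of four items has exactly one perfect
matching. The graph $H$ has no isolated item. If some $k$ were adjacent to
neither end of an edge $ij$, then $i$, $j$, $k$ and a neighbor of $k$ would
have exactly one perfect matching. Hence nonadjacency is transitive, and $H$ is
complete multipartite.

If $\Pf C_X=0$, then $\Pf E_X=0$, and all $\sigma_M$ are equal by the
observation. The following quantity, attached to a $4$-cycle of $H$, therefore
does not depend on the choice of $\eta_X$:
\[
g(i,j,k,l)=\tfrac12\bigl(\epsilon_{\{ij,kl\}}-\epsilon_{\{jk,li\}}\bigr)\in\{-1,0,1\}.
\]
Call an integer function $h$ on the edges of $H[W]$ \emph{admissible on $W$} if
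$g(i,j,k,l)=h_{ij}-h_{jk}+h_{kl}-h_{li}$ for all $4$-cycles in $W$.

\paragraph{Step 2: every set $F$ of five items has an admissible function.}
Let $Y$ be a set of six items with $\Pf C_Y\neq0$. By \eqref{eq:tucker}, both
$A$ and $B$ can be pivoted on $U\sd Y$, and the restrictions of the results to
$Y$ form a critical pair. Its graph $\Gamma_Y$ joins $i$ and $j$ exactly when
$\Pf C_{Y-i-j}\neq0$. Lemma~\ref{lem:six} applies to $\Gamma_Y$.

If $p=0$, then $g=0$ on $F$ and we take $h=0$. Otherwise let $J$ be the support
of $p$. Since five columns of $C$ are independent, some $v\notin F$ satisfies
$\Pf C_{F+v}=\pm\sum_jc_{vj}p_j\neq0$. The neighbors of $v$ in $\Gamma_{F+v}$
are the items of $J$, so $|J|\leq4$. Also $|J|\geq2$: otherwise $C_Fp=0$ makes
an item isolated in the complete multipartite graph $H[F]$, so that $C_F=0$ and
$p=0$.

Put $d_j=\eta_{F-j}$ for $j\in J$, so that $\tilde p_j=d_jp_j$. If $i\in F$ has
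at most three neighbors $j$ in $J$, then row $i$ of the last two identities in
\eqref{eq:wick} shows that $\sigma_{ij}d_j$ is the same for all of them. This
applies to every $i\in J$, and $H[J]$ is connected or has no edge. Hence there
is a sign $s$ with $\sigma_{ij}d_id_j=s$ on all edges of $H[J]$. If $|J|\leq3$,
it applies to every $i\in F$, and we choose the signs $d_i$, $i\notin J$, so
that the same equality holds on all edges of $H[F]$ that meet $J$. If $|J|=4$,
we choose the last sign arbitrarily.

Let $N$ be the set of edges of $H[F]$ with $\sigma_{ij}d_id_j\neq s$. These
edges share an item or lie within three items, so no two are disjoint. With
$d=\prod_{i\in F}d_i$, a perfect matching of $F-j$ therefore satisfies:
\[
d_j\sigma_M=d\,(1-2|M\cap N|).
\]
For $j\in J$, the left side is $\epsilon_M$. For $j\notin J$, neither the left
side nor $\epsilon_M$ depends on $M$. Hence $h=-d\,\mathbf 1_N$ is admissible
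on $F$.

\paragraph{Step 3: there is an admissible function on $R$.}
We start from an edge and add one item at a time. Let $h$ be admissible on $W$,
and let $v\notin W$. For distinct neighbors $i,k\in W$ of $v$ with a common
neighbor $j\in W$, the new values must satisfy:
\begin{equation}
\label{eq:extend}
h_{vi}-h_{vk}=\delta_j(i,k),
\qquad
\delta_j(i,k):=g(v,i,j,k)+h_{ij}-h_{jk}.
\end{equation}
For another common neighbor $j'\in W$:
\[
\delta_j(i,k)-\delta_{j'}(i,k)=g(v,i,j,k)-g(v,i,j',k)+g(i,j,k,j')=0,
\]
as one sees by substituting an admissible function on these five items. We can
thus write $\delta(i,k)$, and $\delta(k,i)=-\delta(i,k)$.

Having a common neighbor in $W$ is an equivalence relation on $W$. Its classes
are the two parts if $H[W]$ is bipartite, and there is a single class
otherwise. Three neighbors $i,k,l$ of $v$ in one class either have a common
neighbor $j\in W$ or form a triangle. Evaluate
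$\delta(i,k)+\delta(k,l)+\delta(l,i)$ using $j$ in the first case, and using
the third item of the triangle for each term in the second. The terms in $h$
cancel. The terms in $g$ involve at most five items and cancel by Step~2. The
sum is thus zero, and \eqref{eq:extend} has an integer solution on each class.

Let $h$ be admissible on $R$, write $h(M)=\sum_{e\in M}h_e$, and put
$\nu=(\beta-1)/(\beta+1)\notin\{0,1\}$. The coefficients in \eqref{eq:twisted}
for $\epsilon_M=1$ and $\epsilon_M=-1$ have ratio $\nu$. Hence, on every set of
four items:
\begin{equation}
\label{eq:plucker}
\sum_M\nu^{h(M)}t_M=0.
\end{equation}
All principal Pfaffians of order four of the matrix $(\nu^{h_{ij}}c_{ij})$,
taken to be zero on nonedges, therefore vanish. This matrix has rank two, and
its entries can be written $\det(w_i,w_j)$ with $w_i\in\R^2$.

\paragraph{Step 4: closed walks.}
For a closed walk $v_1,\ldots,v_{2k}$ in $H$, let
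$\alt=h_{v_1v_2}-h_{v_2v_3}+\cdots-h_{v_{2k}v_1}$. We show by induction that:
\begin{equation}
\label{eq:walk}
|\alt|\leq k-1.
\end{equation}
This is clear for $k\leq2$. Let $k\geq3$. If $v_a\sim v_{a+3}$ for some $a$,
this chord divides the walk into closed walks of lengths $4$ and $2k-2$, and
$|\alt|\leq1+(k-2)$. Otherwise $v_a$ and $v_{a+3}$ lie in the same part for all
$a$. Then $v_1\sim v_6$, and for $k\geq4$ this chord gives $|\alt|\leq2+(k-3)$.

There remains a walk $a,b,c,a',b',c'$, where $\{a,a'\}$, $\{b,b'\}$ and
$\{c,c'\}$ lie in three distinct parts. Here $\alt=h(M)-h(M')$, with
$M=\{ab,ca',b'c'\}$, and $M'$ is obtained from $M$ by the three exchanges
$a\leftrightarrow a'$, $b\leftrightarrow b'$ and $c\leftrightarrow c'$. Each
exchange alters the weight by at most one, and does not alter it if the two
items coincide.

Suppose that $|\alt|=3$. The six items then form a set $Y$ with
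$H[Y]=K_{2,2,2}$. The exchanges arrange its eight perfect matchings in a cube,
and the weight falls by one at every step away from the heavier of $M$ and
$M'$. By \eqref{eq:plucker}, each such step multiplies the Pfaffian term by
$-\nu$. Thus $\Pf C_Y$ is a nonzero multiple of $(1-\nu)^3$. The twelve edges
of the cube correspond to the twelve sets $Y-i-j$ with $i$ and $j$ in different
parts, and their Pfaffians are nonzero multiples of $1-\nu$. Hence $\Gamma_Y$
contains $K_{2,2,2}$. It either equals this graph or has an item of degree
five, contrary to Lemma~\ref{lem:six}. This proves \eqref{eq:walk}.

\paragraph{Step 5: reduction to two levels.}
Let $\varepsilon=1/(2|R|)$. For every ordered pair of adjacent items, consider
the constraints:
\[
\varepsilon\leq h_{ij}+x_i-y_j\leq1-\varepsilon .
\]
A system of difference constraints is feasible if its constraint digraph has no
simple cycle of negative weight. Here such a cycle has length $2k\leq2|R|$ and
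follows a closed walk of $H$. Its weight is $k\pm\alt-2k\varepsilon$, which is
nonnegative by \eqref{eq:walk}. Take a solution and put $f_i=(x_i-y_i)/2$.
Averaging the constraints for $(i,j)$ and $(j,i)$ gives $0<h_{ij}+f_i+f_j<1$ on
every edge.

After a small perturbation, $f_i=k_i+\xi_i$, where the $k_i$ are integers and
the $|\xi_i|$ are distinct numbers in $(0,1/2)$. The integer $h_{ij}+k_i+k_j$
then equals $1$ if $\xi_i+\xi_j<0$, and $0$ otherwise. This is the rule
defining the threshold graphs of \citet{CH}. Order the items by increasing
$|\xi_i|$ and put $r_j=\mathbf 1\{\xi_j<0\}$. For adjacent $i<j$, we obtain
$h_{ij}+k_i+k_j=r_j$. Hence:
\[
c_{ij}=\nu^{-r_j}\det(\nu^{k_i}w_i,\nu^{k_j}w_j),\qquad i<j,
\]
where both sides vanish on nonedges. This is \eqref{eq:twolevel} with
$\mu=1/\nu$.
\end{proof}

Taking $R=U$ in Lemma~\ref{lem:structure} proves the necessity part of
Proposition~\ref{prop:critical}. Conversely, let $A^{-1}$ have the form
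\eqref{eq:twolevel} on $\{1,\ldots,m\}$, and let $C(x)$ be obtained by
replacing $\mu$ with $x\notin\{0,1\}$. For nonempty $X$ of even size,
Lemma~\ref{lem:product} gives:
\[
\det C(x)_X=\kappa_X\,x^{2r_{\max X}}(1-x)^{|X|-2},
\]
where $\kappa_X$ does not depend on $x$. In particular, $C(x)$ is invertible.
Put $A(x)=(1-x)C(x)^{-1}/(1-\mu)$, so that $A(\mu)=A$. By \eqref{eq:tucker},
each proper principal minor of $A(x)$ is a constant times an even power of $x$,
whereas $\det A(x)$ is a nonzero constant times $x^{-2r_m}(1-x)^2$. As
$x\to-\mu$, the minors of order two stay bounded, so $A(x)$ has a limit point
$B$. It agrees with $A$ up to order $m-1$, and
$\det B/\det A=(1+\mu)^2/(1-\mu)^2\neq1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

Suppose that a kernel in $\cL$ agrees with $L_0$ up to order four, but not up
to order $n$. Let $U$ be a smallest set on which the minors of the two skew
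parts differ. Its size $m$ is even and at least six. The skew parts have the
same graph; name them $A$ and $B$ so that $\det A_U\neq0$. Since the bounds in
(ii) and (iii) are at least four, it suffices to show that $m$ satisfies them,
and that $U$ cannot exist when $\zeta<1/4$.

\paragraph{Part (iii).}
By Proposition~\ref{prop:critical}, $C=A_U^{-1}$ is a two-level matrix. Label
$U$ as $1,\ldots,m$ in its order. By \eqref{eq:tucker}, for $i,j\in U$:
\begin{equation}
\label{eq:adjacent}
i\sim j\quad\Longleftrightarrow\quad\Pf C_{U-i-j}\neq0 .
\end{equation}
By (P1), the interior of $U$ contains $m/2-1$ items of each label, and two
interior items with the same label are nonadjacent. Hence $m\leq2\alpha+2$.

Two of the items $2,3,4$ have the same label. Let $I$ consist of these two and
item $1$, and let $v$ be the remaining item of $\{1,2,3,4\}$. Choose
$\gamma\neq0$ supported on $I$ with $\sum_i\gamma_iw_i=0$. By
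\eqref{eq:twolevel}, $\sum_i\gamma_ic_{ij}=0$ for $j\in I$ and for $j>4$. Thus
$\gamma'C$ is a nonzero multiple of the $v$th unit vector, and row $v$ of $A_U$
is proportional to $\gamma'$. Item $v$ has at most three neighbors in $U$, so
$m\leq z+4$.

\paragraph{Part (ii).}
We show that the closed neighborhood of any $v\in V$ contains at most $m/2+2$
items of $U$. By \eqref{eq:adjacent} and (P2), all degrees in a critical pair
of order $m$ are at most $m/2+1$. This settles the case $v\in U$.

Let $v\notin U$ and $R=U+v$. If the minors of $A$ and $B$ differ on $R-i$ for
some $i\in U$, this set also carries a critical pair of order $m$. Then $v$ has
at most $m/2+1$ neighbors in $U-i$, as required.

Otherwise $U$ is the only subset of $R$ on which the minors differ. The matrix
$\hat C=A_R*U$ has rank $m$, and its null space is spanned by the vector with
entries $\pm\Pf\hat C_{R-j}$. By \eqref{eq:tucker}, the support of this vector
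consists of $v$ and its neighbors in $U$. If there are at most four such
neighbors, we are done. If there are more, any five rows of $\hat C$ are
independent. Lemma~\ref{lem:structure} and (P2) then bound the size of the
support by $m/2+2$.

Hence every $v\in V$ belongs to $Z_i$ for at least $m/2-2$ items $i\in U$. For
a distribution $\omega$ attaining \eqref{eq:zeta}:
\[
m\zeta\geq\sum_{i\in U}\omega(Z_i)\geq\frac m2-2,
\]
which is $m(1-2\zeta)\leq4$.

\paragraph{Part (i).}
If $\zeta<1/4$, the last inequality forces $m=6$. By Lemma~\ref{lem:four}, four
of the sets $Z_i$ then cover $V$, so $4\zeta\geq1$. This contradiction proves
that $\ns(L_0)\leq4$.

Now assume \eqref{eq:rank}. Two sets $Z_i$ never cover $V$, so any two items
lie in a common closed neighborhood, and the graph is connected. It is not
bipartite. Indeed, a side containing two items $i$ and $j$ lies in
$Z_i\cup Z_j$ and has weight less than $1/2$. One side would thus be a single
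item, and a star violates \eqref{eq:rank}.

By Proposition~\ref{prop:loewy}, a kernel $L\in\cL$ that agrees with $L_0$ up
to order four equals $DL_0D^{-1}$ or $DL_0'D^{-1}$. The relation
$L_{ij}=-L_{ji}$ gives $d_i^2=d_j^2$ on each edge, so we may take
$D=\operatorname{diag}(1,\pm1,\ldots,\pm1)$. Conversely, all these kernels
belong to $\cL$ and have the minors of $L_0$. By connectedness, each of the two
families has $2^{n-1}$ distinct members. A common member would provide signs
with $d_id_j=-1$ on every edge, which is impossible in a nonbipartite
graph.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

In each case we construct the skew parts; the common diagonal is arbitrary.

\paragraph{Part (i).}
Partition $V$ into nonempty sets $V_1,\ldots,V_4$ of size at most
$\lceil n/4\rceil$, with $|V_1|,|V_3|\geq2$. Set:
\[
A_{V_1,V_3}=0,\qquad A_{V_2,V_4}=0,\qquad
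A_{V_1,V_2}=xy',\qquad A_{V_1,V_4}=\tilde x\tilde y'.
\]
Choose the entries of the four vectors and the remaining free entries of $A$ to
be algebraically independent. Then $z=\lceil n/4\rceil$, and putting weight
$1/4$ on each $V_a$ gives $\zeta\leq1/4$. Let $B$ be obtained by negating
$A_{V_1}$.

If a set of four items does not have exactly two of them in $V_1$, all its
matchings have the same sign. Otherwise, with $i,j\in V_1$, its Pfaffian is
$a_{ij}a_{kl}-\det A_{\{i,j\},\{k,l\}}$. The determinant vanishes unless one of
$k,l$ is in $V_2$ and the other in $V_4$, in which case $a_{kl}=0$. Thus $A$
and $B$ agree up to order four. For $i,j\in V_1$, $k\in V_2$, $s,t\in V_3$ and
$l\in V_4$, the Pfaffian on these six items is:
\[
\pm a_{ij}\det A_{\{k,l\},\{s,t\}}\pm a_{st}\det A_{\{i,j\},\{k,l\}}.
\]
Both terms are nonzero and only the first changes sign in $B$. Hence
$\ns\geq6$, and $\zeta=1/4$ by Proposition~\ref{prop:main}.

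To check \eqref{eq:rank}, take a Hamiltonian cycle that runs through
$V_1,\ldots,V_4$ in turn. It uses one edge of each rank-one block. A
bipartition with at least two items on each side is crossed by two disjoint
edges of this cycle. The product of their entries is a monomial that no other
pair of edges produces, so the $2\times2$ minor across the bipartition that
contains them is nonzero.

\paragraph{Part (ii).}
In \eqref{eq:twolevel}, take $m$ pairwise independent vectors and alternating
labels. By \eqref{eq:product}, $C$ is invertible, and $A=C^{-1}$ belongs to a
critical pair by Proposition~\ref{prop:critical}. By \eqref{eq:product} and
\eqref{eq:adjacent}, item $1$ is adjacent to $m$ and to all other odd items,
and item $m$ is adjacent to all other even items. Indeed, in each case the last
product in \eqref{eq:product} involves only pairs of consecutive integers.

In both matrices of the pair, replace each of the items $1$ and $m$ by
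$t=(n-m)/2+1$ copies with identical rows. A principal minor containing two
copies of an item vanishes, and the others are minors of the original matrices.
Hence $\ns\geq m$. Every item is adjacent to all copies of $1$ or to all copies
of $m$. This gives $z\leq n-1-t$, and weight $1/2$ on one copy of each gives
$\zeta\leq1/2$.

\paragraph{Part (iii).}
Let $n=2k$ and $V_a=\{2a-1,2a\}$. Join all items of consecutive pairs, add the
edges $\{1,2\}$ and $\{n-1,n\}$, and choose algebraically independent entries.
Let $B$ be obtained by negating $a_{12}$ and $a_{21}$.

The graph is bipartite without the two added edges. An even cycle through
$\{1,2\}$ must therefore use $\{n-1,n\}$, and so visits both items of every
pair. Hence all perfect matchings of a proper subset have the same sign. On
$V$, matchings of both signs exist, so $\ns=n$. The minimum degree is three, so
$z=n-4$. The triangles $\{1,2,3\}$ and $\{n-2,n-1,n\}$, together with the edges
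$\{2a,2a+1\}$ for $2\leq a\leq k-2$, cover $V$ by $k-1$ cliques. Thus
$2\alpha+2\leq n$, and equality follows from
Proposition~\ref{prop:main}(iii).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:normal}}
\label{app:normal}

Let $A$ be the skew part of $L(\theta_0)$, and let $\omega$ attain
\eqref{eq:zeta}. A null direction $(\dot\Lambda,\dot A)$ of
$\mathcal I_{\bar n}(\theta_0)$ annihilates the derivative of each ratio
$q(s)/q(\varnothing)=\det L_s$ with $|s|\leq4$. By \eqref{eq:expansion},
$\dot\Lambda=0$ and the derivative of $\det A_X$ vanishes for $|X|\leq4$. The
pairs show that the set $\mathcal F=\{ij:\dot a_{ij}\neq0\}$ contains no edge.
On four items, either the Pfaffian:
\[
a_{ij}a_{kl}-a_{ik}a_{jl}+a_{il}a_{jk}
\]
or its derivative vanishes. For $ij\in\mathcal F$, we deduce three properties.

\begin{enumerate}[label=(\alph*)]
\item \emph{Rows $i$ and $j$ of $A$ are proportional on the set $W$ of their
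common neighbors.} For an edge $kl$ in $W$, the derivative is
$\dot a_{ij}a_{kl}\neq0$, so $a_{ik}a_{jl}=a_{il}a_{jk}$. Moreover, $W$ is
connected. It is the complement of $Z_i\cup Z_j$ and has weight above $1/2$,
whereas a disconnected set is covered by two of the sets $Z_k$.
\item \emph{If $k\sim i$ and $k\not\sim j$, then $kj\in\mathcal F$.} Take
$l\notin Z_i\cup Z_j\cup Z_k$; it is a common neighbor of the three items. The
Pfaffian is $-a_{ik}a_{jl}\neq0$, so $\dot a_{ij}a_{kl}+a_{il}\dot a_{jk}=0$.
\item \emph{If, in addition, $l\sim j$ and $il\in\mathcal F$, then
$kl\in\mathcal F$.} The Pfaffian is again $-a_{ik}a_{jl}\neq0$, and its
derivative is $\dot a_{ij}a_{kl}$. Hence $k\not\sim l$, and (b) applies to the
pair $il$.
\end{enumerate}

Suppose that $\mathcal F\neq\varnothing$. Choose a maximal pair of nonempty
connected sets $X_1,X_2$ such that $ij\in\mathcal F$ for all $i\in X_1$ and
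$j\in X_2$, and put $X=X_1\cup X_2$. If some $k\notin X$ were adjacent to
$i\in X_1$ but not to $j\in X_2$, then (b), followed by (c) along the edges of
$X_2$, would allow us to add $k$ to $X_1$. The same holds with the two sets
exchanged. Hence each item outside $X$ is adjacent to all of $X$ or to none of
it, and (a) gives $\rank A_{X,V\setminus X}\leq1$.

By \eqref{eq:rank} and connectedness, exactly one item lies outside $X$. The
larger of $X_1$ and $X_2$ then has between $2$ and $n-2$ items, and only one
item outside it is adjacent to it. This contradicts \eqref{eq:rank}. Thus
$\dot A=0$ and the information is nonsingular.

For a compact parameter set and a finite continuous population criterion,
Proposition~5(i) of \citet{GL} states that the maximizers approach the
truncated identified set almost surely. By Proposition~\ref{prop:main}(i), that
set is the orbit of $\theta_0$ under sign changes and transposition. The set of
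maximizers is invariant under these isometries, so $\tilde\theta_T\to\theta_0$.
Proposition~6 of \citet{GL} gives the stated normal limit for any consistent
measurable selection, provided that $\theta_0$ is interior, the $q(s;\theta)$
are positive and three times continuously differentiable near it, and the
information is nonsingular. All these conditions hold.\hfill$\square$

\end{document}
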